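# Minimax Data-Dependent Regret under Per-Round Feasibility in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with an unknown convex constraint that must hold in every round and is observed only through its value and one subgradient at the played point. Zhang (2026) refined the regret analysis of this problem using the gradient accumulation $\mathcal G_T=\sum_t\|\nabla f_t(x_t)\|^2$ and a Polyak correction. We determine how far such bounds can be improved: in high dimension, we find the minimax regret, up to absolute constants, **for every sequence of gradient-norm bounds**, every constraint condition number $\kappa$, and every inverse Slater margin $\chi$. The answer is not a function of $\mathcal G_T$. Reordering the gradient norms can change it by a factor of order $\kappa+\kappa^{2/3}\chi^{1/3}+\chi^{1/2}$, and this factor is also the optimal coefficient in a bound proportional to $\sqrt{\mathcal G_T}$. For uniformly bounded gradients the normalized minimax regret is $\min\{T,\ \kappa\sqrt T+\kappa\sqrt\chi\,T^{1/4}+\chi\}$. The lower bound covers randomized learners. One deterministic algorithm matches it for all sequences at once, without knowing the horizon or any bound on the cost gradients.

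## 1 Introduction

In online convex optimization (OCO), a learner commits to decisions $x_t$ before seeing convex costs $f_t$, and competes with the best fixed decision. When the feasible set is a known ball of radius $R$, the optimal data-dependent regret is of order $R\sqrt{\mathcal G_T}$. In safety-critical problems the feasible set $\{g\le 0\}$ is often unknown, and the learner must discover it without ever leaving it.

Hutchinson and Alizadeh (2025) showed that online gradient descent (OGD) with Polyak feasibility steps does this with $O(\sqrt T)$ regret. Zhang (2026) sharpened their bound by keeping $\mathcal G_T$ and subtracting the squared lengths of the Polyak steps, and proposed an adaptive variant, AdaOGD-PFS. However, the tuning under which that variant is proved feasible adds a regularizer of order $T$ to $\mathcal G_T$ (Corollary 5 there). It also requires a gradient bound $G_f$. Obtaining $O(\sqrt{\mathcal G_T})$ regret and per-round feasibility without $G_f$ is left open (Remark 3 there).

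We identify the best possible bound. Let $\kappa=G_g/\sigma$ be the ratio of the upper and lower bounds on constraint subgradients. Let $\alpha$ be the margin of the known feasible point, and let $\chi=RG_g/\alpha$. Define

$$\tau(u)=\max\Big\{\kappa^2,\ \big(\kappa^2\chi u/R\big)^{2/3},\ \chi u/R\Big\}.\tag{1}$$

Informally, $\tau(u)$ is the number of rounds needed to advance safely by a distance $u$ in a new direction. We prove that if the gradient in round $t$ has norm at most $a_t$, then the minimax regret is of order

$$\mathcal V(a)=\max\Big\{\sum_j u_j\sum_{t\in I_j}a_t\ :\ I_j\text{ disjoint intervals},\ \ |I_j|\le\tau(u_j),\ \ \sum_ju_j^2\le R^2\Big\}.\tag{2}$$

Table 1 compares this with earlier guarantees.

**Table 1.** Guarantees with per-round feasibility, up to absolute constants, for $\kappa\le\chi$. The second row optimizes the shrinkage parameter in Theorem 1 of either earlier paper.

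| | Regret | Needs $G_f,T$ | Matching lower bound |
|---|---|---|---|
| Hutchinson and Alizadeh (2025), Cor. 1 | $G_fR\,\kappa^2\chi\sqrt T$ | Yes | No |
| Same algorithm, retuned | $G_fR(\kappa^{3/2}\sqrt T+\kappa^2\chi)$ | Yes | No |
| Zhang (2026), Cor. 5 | $R\sqrt{\mathcal G_T}+G_fR\,\kappa^2\chi\sqrt T$, less the Polyak correction | Yes | No |
| **Theorems 1 and 2** | $\mathcal V(a)$ | **No** | **For every $a$** |

Our contributions are the following.

- **A lower bound for every sequence (Theorem 1).** Every always-feasible learner has expected regret $\Omega(\mathcal V(a))$ on some instance, even if it knows $a$ and the costs are linear.
- **A matching algorithm (Theorem 2).** One always-feasible algorithm has regret $O(\mathcal V(a))$ for all $a$, with no logarithmic loss. Its analysis uses the Polyak correction to control feasibility.
- **Sharp rates (Corollaries 1–4).** We obtain the optimal coefficient of $\sqrt{\mathcal G_T}$, which settles the question above. We also obtain the worst-case rate, the effect of reordering, and the value of extra constraint queries.

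## 2 Related Work

Three lines of work bear on our results.

**Constrained online convex optimization.** Mahdavi et al. (2012) used first-order constraint feedback to control cumulative violation. The closest works to ours are Hutchinson and Alizadeh (2025) and Zhang (2026), whose feedback model and constraint assumptions we adopt. Balasundaram et al. (2026) prove a lower bound on the violation of one particular algorithm under changing constraints. Our lower bound concerns the regret of all learners under a fixed constraint.

**Projection-free methods and oracle lower bounds.** Membership and separation oracles allow $O(\sqrt T)$ regret (Mhammedi, 2022; Garber and Kretzu, 2022), but those methods query infeasible points. From Garber and Kretzu we borrow the idea of pairing an infeasible OGD iterate with a nearby feasible point. Weibel et al. (2026) and Aggarwal (2026) give sharp bounds for a different model, the linear optimization oracle.

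Our hard instances build on the shifted maximum of Nemirovski (1994), hidden by a random rotation as in Woodworth and Srebro (2017). Carmon et al. (2020) used that function to obtain an exponent $2/3$ for ball optimization oracles. The new difficulty here is to enforce the subgradient lower bound $\sigma$ without revealing hidden directions. The single term $\kappa\sqrt T$ of our worst-case lower bound already follows from the classical nonsmooth bound of Nemirovski and Yudin (1983), applied to an epigraph.

**Data-dependent and adaptive regret bounds.** Our step size is the usual adaptive one (Auer et al., 2002; Duchi et al., 2011), applied to phases instead of rounds. Repeating a cost over a block is the standard lower-bound device for delayed feedback (Weinberger and Ordentlich, 2002). Formula (2) can be read as a delay that depends on the distance travelled. Querying at a running average comes from Nesterov and Shikhman (2015) and Cutkosky (2019). Averaging with a checkpoint appears in the Lookahead optimizer (M. Zhang et al., 2019).

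## 3 Problem Setup

### 3.1 Notation

Norms are Euclidean, $\mathcal B$ is the unit ball of $\mathbb R^d$, and $\Pi_S$ is the projection onto $S$. Let $[b]_+=\max\{b,0\}$. For convex $g:\mathbb R^d\to\mathbb R$, write $\mathcal X_\rho=\{g\le-\rho\}$ and $\mathcal X=\mathcal X_0$. An interval is a set of consecutive rounds. For a sequence $\ell$ of scalars or vectors, $\ell(I)=\sum_{t\in I}\ell_t$.

### 3.2 Protocol

An instance consists of $g$, a rule selecting one subgradient of $g$ at each point, a point $x_\circ$, and convex costs $f_1,\dots,f_T$. All are fixed in advance. In round $t$ the learner plays $x_t$. It then receives $\ell_t=\nabla f_t(x_t)$, the value $g(x_t)$, and the selected subgradient. Our lower bound remains valid if it receives all of $f_t$.

### 3.3 Assumptions

The learner knows $x_\circ$ and the positive constants $R,G_g,\sigma,\alpha$, where $\sigma\le G_g$.

**Assumption 1 (Bounded feasible set).** $\mathcal X\subseteq R\mathcal B$.

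**Assumption 2 (Subgradient upper bound).** Subgradients of $g$ on $R\mathcal B$ have norm at most $G_g$.

**Assumption 3 (Subgradient lower bound).** For some $\epsilon\ge\alpha$, the set $\{g=-\epsilon\}$ is nonempty and all subgradients on it have norm at least $\sigma$.

**Assumption 4 (Known strictly feasible point).** $g(x_\circ)\le-\alpha$.

These are the constraint hypotheses of Corollaries 1 and 5 of Zhang (2026). Put $\kappa=G_g/\sigma$, $\chi=RG_g/\alpha$ and $r=\alpha/\sigma$.

We use one earlier result (Hutchinson and Alizadeh, 2025, Lemma 1; Zhang, 2026, Lemma 2). Under Assumptions 2 and 3, $\operatorname{dist}(x,\mathcal X_\rho)\le[g(x)+\rho]_+/\sigma$ for all $x\in R\mathcal B$ and $\rho\in[0,\epsilon]$. In particular,

$$\operatorname{dist}(x,\mathcal X_\alpha)\le r\qquad\text{for all }x\in\mathcal X.\tag{3}$$

### 3.4 Performance Metrics

The regret is $\mathrm{Reg}_T=\sum_tf_t(x_t)-\min_{x\in\mathcal X}\sum_tf_t(x)$. For $a\in[0,\infty)^T$, an *$a$-instance* satisfies Assumptions 1–4 and has $\|\nabla f_t\|\le a_t$ on $R\mathcal B$. A learner is *safe* if, on every $a$-instance, it almost surely has $g(x_t)\le0$ for all $t$.

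The minimax regret $\mathfrak R(a)$ is the infimum over safe learners of the supremum over $a$-instances of $\mathbb E\,\mathrm{Reg}_T$. The learner may be randomized and may know $a$.

### 3.5 Key Quantities Introduced in This Work

**Definition 1 (Travel time).** The travel time $\tau(u)$ is given by (1). With $D=G_gu/\alpha=\chi u/R$, we classify distances $u$ as follows.

| Type | Range | $\tau(u)$ |
|---|---|---|
| A | $D\le\kappa$ | $\kappa^2$ |
| B | $\kappa<D\le\kappa^4$ | $(\kappa^2D)^{2/3}$ |
| C | $D>\kappa^4$ | $D$ |

The function $\tau$ is nondecreasing and at least $1$. It satisfies $\tau(\lambda u)\le\lambda\tau(u)$ for $\lambda\ge1$.

**Definition 2 (Block accumulation).** A family $(I_j,u_j)_j$ is *admissible* if the $I_j\subseteq[T]$ are disjoint intervals, $u_j\ge0$, $\sum_ju_j^2\le R^2$, and $|I_j|\le\tau(u_j)$. For a scalar or vector sequence $\ell$, let

$$\mathcal V(\ell)=\max_{\text{admissible}}\ \sum_ju_j\|\ell(I_j)\|.$$

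If $\|\ell_t\|\le a_t$ for all $t$, then $\mathcal V(\ell)\le\mathcal V(a)$. Singleton intervals and the Cauchy–Schwarz inequality give

$$R\Big(\sum_t\|\ell_t\|^2\Big)^{1/2}\ \le\ \mathcal V(\ell)\ \le\ R\Big(\lfloor\tau(R)\rfloor\sum_t\|\ell_t\|^2\Big)^{1/2}.\tag{4}$$

## 4 Algorithm

The algorithm serves to show that the lower bound is tight, and we have not optimized its constants. Set $\Lambda=1000$ and $N_0=\lceil(32\Lambda\kappa)^2\rceil$.

### 4.1 Averaged Polyak Steps

We apply Polyak steps to a *target* $z$, which may be infeasible, and play a *walker* $w$ that follows it slowly.

$\mathrm{Step}(w,z;\rho,N)$ takes one round. It plays $w^+=(1-1/N)w+z/N$, receives $g(w^+)$ and a subgradient $s$, and forms $h(p)=g(w^+)+s^\top(p-w^+)+\rho$. It returns $(w^+,z^+)$, where

$$z^+=\Pi_{R\mathcal B}\Big(z-\frac{[h(z)]_+}{\|s\|^2}\,s\Big).$$

The Polyak correction of the step is $\delta=[h(z)]_+^2/\|s\|^2$. If $s=0$, set $z^+=z$ and $\delta=0$.

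$\mathrm{Sweep}(w_0,z_1;\rho,N)$ performs $(w_i,z_{i+1})=\mathrm{Step}(w_{i-1},z_i;\rho,N)$ for $i=1,\dots,2N$. It returns $(w_{2N},\bar z)$, where $\bar z$ is the average of $z_1,\dots,z_{2N}$ with weights proportional to $(1-1/N)^{2N-i}$.

$\mathrm{GuardedSweep}(w_0,z_1;N)$ is $\mathrm{Sweep}(w_0,z_1;0,N)$ with one change. Whenever one of its $2N$ steps ends with $g(w_i)>-\alpha/2$, it performs a *repair*: it replaces $w_i$ by the first output of $\mathrm{Sweep}(w_i,w_i;\alpha,N_0)$. A repair does not change $z_{i+1}$.

### 4.2 Phased OGD with Averaged Polyak Steps

The algorithm stores an OGD iterate $y$, a feasible point $x$, a checkpoint $c$, and an anchor $q$ with $g(q)\le-\alpha/2$.

> **Algorithm 1.** Set $x=y=c=q=x_\circ$ and $S_0=0$. For phases $j=1,2,\dots$:
>
> 1. If $\|y-c\|+\|c-q\|\le\Lambda r$, make a **short move**:
>    - $\Delta_j\leftarrow\|y-x\|$;
>    - $(x,y)\leftarrow\mathrm{Sweep}\big(x+\frac{\Delta_j}{2\Lambda r}(q-x),\ y;\ 0,\ N_0\big)$.
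>
>    Otherwise make a **long move**:
>    - $\Delta_j\leftarrow\|y-c\|+\|c-q\|$;
>    - $(x,y)\leftarrow\mathrm{GuardedSweep}\big(q,\ \frac{y+c}2;\ \lceil\Lambda^2\tau(\Delta_j)\rceil\big)$;
>    - $(q,c)\leftarrow(x,y)$.
> 2. Let $P_j$ be the interval of rounds used by the move. Set $L_j=\ell(P_j)$. Let $M_j$ be the maximum of $\|\ell(I)\|$ over prefixes $I$ of $P_j$, and set $S_j=S_{j-1}+M_j^2$.
> 3. If $S_j>0$, set $\eta_j=R/\sqrt{S_j}$ and $y\leftarrow\Pi_{R\mathcal B}(y-\eta_jL_j)$.

Each round uses one constraint query, at the played point. The time per round and the memory are both $O(d)$.

## 5 Main Results

Section 6 outlines the arguments, and Appendix A contains the proofs. Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

### 5.1 Matching Lower and Upper Bounds

**Theorem 1 (Lower bound for every sequence).** *There is an absolute constant $c_1>0$ with the following property. Let $\chi\ge\max\{\kappa,2\}$ and $d\ge2^{25}T^7$. For every $a\in[0,\infty)^T$ and every safe learner, some $a$-instance with linear costs has*

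$$\mathbb E\,\mathrm{Reg}_T\ge c_1\mathcal V(a).$$

*For deterministic learners, $d\ge3T+1$ suffices.*

The theorem bounds the regret itself. It therefore limits every valid upper bound on these instances, including bounds that subtract a Polyak correction.

**Theorem 2 (Simultaneous upper bound).** *There is an absolute constant $C_1$ such that, under Assumptions 1–4, in any dimension and for any convex costs, Algorithm 1 satisfies:*

*(I) Feasibility: $g(x_t)\le0$ for all $t$.*

*(II) Regret: $\mathrm{Reg}_T\le C_1\mathcal V(\ell_1,\dots,\ell_T)$ for all $T$.*

Thus $\mathfrak R(a)=\Theta(\mathcal V(a))$ under the conditions of Theorem 1. The upper bound also benefits from cancellation between gradients inside an interval.

**Remark 1 (The case $\kappa>\chi$).** The proof of Theorem 2 uses Assumption 3 only through (3), which always holds with $r=2R$. So Algorithm 1 may always be run with $\kappa=2\chi$. Also, decreasing $\sigma$ enlarges the class of instances. Hence, for $\kappa>\chi\ge2$, the characterization holds with $\kappa$ replaced by $\chi$; Lemma 1 absorbs the resulting constant factor in $\tau$.

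### 5.2 Corollaries

All lower bounds in this subsection are under the conditions of Theorem 1.

**Corollary 1 (Optimal coefficient of $\sqrt{\mathcal G_T}$).** *Algorithm 1 has*

$$\mathrm{Reg}_T=O\Big(\big(\kappa+\kappa^{2/3}\chi^{1/3}+\chi^{1/2}\big)R\sqrt{\mathcal G_T}\Big).$$

*For $T\ge\tau(R)$, no safe learner can guarantee a coefficient of smaller order.*

So $O(\sqrt{\mathcal G_T})$ regret and per-round feasibility are compatible without knowledge of $G_f$. The coefficient $O(R)$ available for a known feasible set cannot be kept.

**Corollary 2 (Three-term rate).** *If $\|\ell_t\|\le G_f$ for all $t$, Algorithm 1 has*

$$\mathrm{Reg}_T=O\Big(R\big(\kappa\sqrt{\mathcal G_T}+\kappa\sqrt{\chi G_f}\ \mathcal G_T^{1/4}+\chi G_f\big)\Big).$$

*Moreover,*

$$\mathfrak R(G_f,\dots,G_f)=\Theta\Big(G_fR\min\big\{T,\ \kappa\sqrt T+\kappa\sqrt\chi\,T^{1/4}+\chi\big\}\Big).$$

The middle term can dominate. For $\chi=\kappa^4$ and $T=\kappa^6$, the three terms are $\kappa^4$, $\kappa^{9/2}$ and $\kappa^4$.

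**Corollary 3 (Order matters).** *Let $n=\lfloor\tau(R)\rfloor$ and $T=n^2$. Let $a$ be the indicator of $\{1,\dots,n\}$ and $a'$ the indicator of $\{n,2n,\dots,n^2\}$. Then $\mathfrak R(a)=\Theta(Rn)$ and $\mathfrak R(a')=\Theta(R\sqrt n)$.*

These sequences are permutations of each other, so no symmetric function of the gradient norms describes the minimax regret. By (4), this gap has the largest possible order.

**Corollary 4 (Several queries per cost).** *Let $T=mn$, and let $a_t=G_f$ when $m$ divides $t$ and $a_t=0$ otherwise. Then*

$$\mathfrak R(a)=\Theta\Big(G_fR\min\Big\{n,\ \sqrt n+\frac{\kappa\sqrt n}{m^{1/2}}+\frac{\kappa\sqrt\chi\,n^{1/4}}{m^{3/4}}+\frac\chi m\Big\}\Big).$$

This is the minimax regret for $n$ costs when the learner has $m$ feasible constraint queries per cost.

## 6 Proof Overview

For Theorem 1, the costs in each interval $I_j$ reward a fresh direction $e_j$. The comparator advances $u_j/8$ in that direction, and the learner cannot catch up before the interval ends. There is one obstruction for each type of distance.

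- In types A and B, advancing along $e_j$ requires moving along hidden directions, and each query reveals at most one of them (Lemmas 2–4).
- In type B, Assumption 3 needs an additional term that penalizes many small violations at once. We attach to each piece of the constraint a penalty on *earlier* pieces only, which keeps later directions hidden.
- In type C, the learner cannot rule out a nearby wall and so advances at most $2\alpha/G_g$ per round.

For Theorem 2, the Polyak corrections in a sweep sum to at most the squared distance from the initial target to the feasible set. Averaging turns this sum into a bound on the constraint at every played point (Lemma 5). The same sum shows that a guarded sweep over normalized distance $D$ needs $O(1+D/\sqrt N)$ repairs (Lemma 6). Each repair takes $O(\kappa^2)$ rounds, and balancing $N$ against $\kappa^2D/\sqrt N$ gives the exponent $2/3$. Finally, whenever the regret is positive, the algorithm's own phases yield an admissible family whose value is at least a constant times the regret.

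## 7 Conclusion

We have characterized the dimension-free minimax regret under per-round feasibility for every sequence of gradient-norm bounds. The governing quantity is the block accumulation $\mathcal V$, which agrees with $R\sqrt{\mathcal G_T}$ up to constants on all sequences only when $\tau(R)$ is bounded.

The lower bound needs the dimension to grow with $T$, and better rates may hold in fixed dimension or for smooth constraints. Algorithm 1 has large constants, and we make no claim about its empirical performance. Whether the same guarantee is possible without knowing $\sigma$ is not addressed here.

## A Proofs

Dividing $g,\sigma,\alpha,\epsilon$ by $G_g$ changes neither the problem nor the algorithm. We therefore assume $G_g=1$. Then $\sigma=1/\kappa$, $r=\kappa\alpha$, $R=\chi\alpha$ and $D=u/\alpha$.

### A.1 Lemma 1: Shortening an Interval

**Lemma 1.** *Let $n\ge1$ be real and $K\ge1$ an integer. If $|I|\le Kn$, then $I$ has a subinterval $I'$ with $|I'|\le n$ and $\|\ell(I')\|\ge\|\ell(I)\|/(2K)$.*

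*Proof.* Since $\lfloor n\rfloor\ge n/2$, we can partition $I$ into at most $2K$ intervals of length at most $\lfloor n\rfloor$. Apply the triangle inequality. ∎

### A.2 Lemma 2: The Hidden Staircase

In Sections A.2–A.5 we assume $\chi\ge\max\{\kappa,2\}$ and put

$$c_0=2^{-24},\qquad\mu=8/\kappa,\qquad\zeta=R/(128T^2).$$

Call a nonempty admissible family *reduced* if all $u_j$ have the same type and

$$u_j\ge\frac R{2\sqrt T},\qquad1\le n_j:=|I_j|\le c_0\tau(u_j).$$

Fix a reduced family and let $\beta_j=u_j/(16n_j^{3/2})$. Then $\beta_j\ge4\zeta$. We also have

$$\begin{aligned}
&\text{type A:}&&\kappa\ge64,\quad\sqrt{n_j}\le1/\mu;\\
&\text{type B:}&&\kappa\ge64,\quad4\alpha\sqrt{n_j}\le u_j/64,\quad\beta_j\ge32\mu^2\alpha;\\
&\text{type C:}&&2\alpha n_j\le u_j/64.
\end{aligned}\tag{5}$$

Types A and C are immediate from $1\le n_j\le c_0\tau(u_j)$. For type B, use $\tau(u_j)\le\min\{\kappa^4,(u_j/\alpha)^2\}$ and $n_j^{3/2}\le c_0^{3/2}\kappa^2u_j/\alpha$. In all three types $R\ge64\alpha$, and in types A and B we have $\mu\le1/8$.

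Choose orthonormal vectors $e_0$, one $e_j$ for each interval ($j\ge1$), and one $v_t$ for each $t\in\bigcup_jI_j$. There are at most $2T+1$ of them. Give $e_0$ the *label* $0$, give $e_j$ the label $\min I_j$, and give $v_t$ the label $t$.

If $t$ is the $i$-th element of $I_j$, define

$$\phi_t(x)=\frac{e_j^\top x}{\sqrt{n_j}}-v_t^\top x-i\beta_j,\qquad\nu_t(x)=[\phi_t(x)]_+.$$

For every other $t\in[T+1]$, let $\nu_t\equiv0$. Call $x$ *$t$-blind* if $|v^\top x|\le\zeta$ for every chosen vector $v$ with label at least $t$.

**Lemma 2.** *Let $x$ be $t$-blind.*

*(a) For $t\le k\le T$, either $\nu_{k+1}(x)=0$, or $k$ and $k+1$ lie in the same $I_j$ and $\nu_{k+1}(x)\le\nu_k(x)-\beta_j/2$.*

*(b) If $t\in I_j$, then $e_j^\top x\le5u_j/64+\sqrt{n_j}\,\nu_t(x)$.*

*Proof.* (a) If $k+1$ lies in no interval, then $\nu_{k+1}=0$. If $k+1=\min I_j$, then $\phi_{k+1}(x)\le2\zeta-\beta_j<0$. Otherwise $k$ and $k+1$ lie in the same $I_j$, and

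$$\phi_{k+1}(x)\le\phi_k(x)+2\zeta-\beta_j\le\nu_k(x)-\beta_j/2.$$

(b) By the definition of $\phi_t$, we have $e_j^\top x\le\sqrt{n_j}\,(\nu_t(x)+\zeta+n_j\beta_j)$. Here $n_j^{3/2}\beta_j=u_j/16$ and $\sqrt{n_j}\,\zeta\le\sqrt{n_j}\,\beta_j/4\le u_j/64$. ∎

### A.3 Lemma 3: The Hard Instances

For $t\in[T+1]$, define

$$F_t(x)=\begin{cases}
-\alpha+\tfrac12\big(\mu\,e_0^\top x+\nu_t(x)\big)&\text{in type A},\\[2pt]
-3\alpha+\tfrac12\nu_t(x)+\big(\alpha^2+\mu^2\sum_{k<t}\nu_k(x)^2\big)^{1/2}&\text{in type B},\\[2pt]
-2\alpha&\text{in type C}.
\end{cases}$$

Let $x_\circ=0$ and

$$g(x)=\max\{\|x\|-R,\ F_1(x),\dots,F_{T+1}(x)\}.\tag{6}$$

The oracle returns the minimum-norm subgradient of the first function in this list that attains the maximum.

The costs are $f_t(x)=\ell_t^\top x$. For $t\in I_j$, take $\ell_t=-a_t(e_0+e_j)/\sqrt2$ in type A and $\ell_t=-a_te_j$ in types B and C. In all other rounds take $\ell_t=0$. Both $F_t$ and $\ell_t$ depend only on vectors with label at most $t$.

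**Lemma 3.** *This is an $a$-instance with $\epsilon=\alpha$. If $x$ is feasible and $t$-blind, then $F_t(x)\ge F_k(x)$ for all $k>t$.*

*Proof.* Each $F_t$ is convex. For type B, this holds because the Euclidean norm of a vector of nonnegative convex functions is convex. Assumption 1 follows from $g(x)\ge\|x\|-R$. Since all $\nu_t(0)=0$, we have $g(0)\le-\alpha$. This gives Assumption 4, and by continuity $\{g=-\alpha\}$ is nonempty.

**Assumption 2.** The gradients of the $\phi_t$ are orthogonal across intervals. Within $I_j$ their Gram matrix is $\mathrm{Id}+\mathbf 1\mathbf 1^\top/n_j$, whose largest eigenvalue is $2$. So the map $x\mapsto\nu(x)=(\nu_t(x))_t$ is $\sqrt2$-Lipschitz. The Lipschitz constant of $F_t$ is thus at most $(\mu+\sqrt2)/2$ in type A and $\sqrt2(1/2+\mu)$ in type B. Both are below $1$.

**Assumption 3.** Let $g(x)=-\alpha$ and $s\in\partial g(x)$. For every $p$, convexity gives

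$$\|s\|\,\|x-p\|\ge-\alpha-g(p).$$

In type A, take $p=-Re_0/2$. Then $g(p)=-\alpha-\mu R/4$ and $\|x-p\|\le2R$. Hence $\|s\|\ge\mu/8=\sigma$.

In type B, the inequality $F_{T+1}(x)\le-\alpha$ gives $\|\nu(x)\|\le2\alpha/\mu$. The point $x'=x+\sum_t\nu_t(x)v_t$ satisfies $\phi_t(x')\le0$ for all $t$, and $\|x'\|\le R-\alpha+2\alpha/\mu$. Let $p$ be its projection onto $(R-2\alpha)\mathcal B$. Since $p$ lies between $0$ and $x'$, all $\phi_t(p)\le0$, so $g(p)=-2\alpha$. Also $\|x-p\|\le\alpha+4\alpha/\mu\le5\alpha/\mu$. Hence $\|s\|\ge\mu/5\ge\sigma$.

In type C, $g=\|\cdot\|-R$ near $x$, so $\|s\|=1\ge\sigma$.

**Ordering of the pieces.** Type C is trivial, and type A follows from Lemma 2(a). In type B, feasibility gives $0\ge F_k(x)\ge-2\alpha+\nu_k(x)/2$, so $\nu_k(x)\le4\alpha$ for every $k$. Suppressing the argument $x$, for $t\le k\le T$ we have

$$F_{k+1}-F_k\le\frac{\nu_{k+1}-\nu_k}2+\frac{\mu^2\nu_k^2}{2\alpha}.$$

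If $\nu_{k+1}=0$, the right side is at most $(2\mu^2-1/2)\nu_k\le0$. Otherwise, Lemma 2(a) and (5) bound it by $-\beta_j/4+8\mu^2\alpha\le0$. ∎

### A.4 Lemma 4: Safe Learners Stay Blind

**Lemma 4.** *Let $d\ge2^{25}T^7$ and choose the orthonormal vectors uniformly at random. For any safe learner, with probability at least $1-1/(512\sqrt T)$, every $x_t$ is $t$-blind. For a deterministic safe learner and $d\ge3T+1$, some choice of the vectors makes every $x_t$ $t$-blind.*

*Proof.* Consider an auxiliary run with the same random seed and the same costs. In round $t$, its oracle uses the list (6) truncated after $F_t$. If the learner is undefined on a history, extend it arbitrarily. The auxiliary play $\tilde x_t$ depends only on the seed and on vectors with label less than $t$.

Condition on these. Each vector $v$ with label at least $t$ is then uniform on the unit sphere of a subspace of dimension at least $d-3T$. If $\|\tilde x_t\|\le R$, Chebyshev's inequality gives

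$$\Pr\big(|v^\top\tilde x_t|>\zeta\big)\le\frac{R^2}{\zeta^2(d-3T)}.$$

There are at most $3T^2$ pairs $(t,v)$. So, except with probability

$$\frac{3\cdot2^{14}T^6}{d-3T}\le\frac1{512\sqrt T},$$

every $\tilde x_t$ that lies in $R\mathcal B$ is $t$-blind.

On this event the two runs agree almost surely, by induction on $t$. Suppose their histories agree before round $t$. Then $\tilde x_t=x_t$ is feasible, so it lies in $R\mathcal B$ and is $t$-blind. By Lemma 3, the first maximizer in (6) belongs to the truncated list. Both oracles therefore give the same answer.

For a deterministic learner, build the auxiliary run one round at a time. Choose each vector with label $t$ orthogonal to all earlier vectors and to $\tilde x_1,\dots,\tilde x_t$. Dimension $3T+1$ is enough for this, and the same induction applies. ∎

### A.5 Proof of Theorem 1

**Step 1: A reduced family forces regret.** Fix a reduced family and let $W=\sum_ju_j\,a(I_j)$. Define

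$$p^\star=\sum_j\frac{u_j}8\Big(e_j+\frac1{\sqrt{n_j}}\sum_{t\in I_j}v_t\Big).$$

Then $\|p^\star\|^2\le R^2/32$ and all $\nu_t(p^\star)=0$. In types B and C, the comparator $x^\star=p^\star$ is feasible. In type A, take $x^\star=p^\star+(2\alpha/\mu)e_0$. It is feasible because $F_t(x^\star)=0$ and $2\alpha/\mu=\kappa\alpha/4\le R/4$.

We claim that, almost surely on the event of Lemma 4,

$$\ell_t^\top(x_t-x^\star)\ge a_tu_j/32\qquad\text{for all }j\text{ and all }t\in I_j.\tag{7}$$

*Type A.* Feasibility gives $\nu_t(x_t)/\mu\le2\alpha/\mu-e_0^\top x_t$. By Lemma 2(b) and (5),

$$(e_0+e_j)^\top x_t\le2\alpha/\mu+5u_j/64.$$

The comparator attains $2\alpha/\mu+u_j/8$. Since $3/(64\sqrt2)\ge1/32$, (7) follows.

*Type B.* Feasibility gives $\nu_t(x_t)\le4\alpha$. By Lemma 2(b) and (5), $e_j^\top x_t\le6u_j/64$. Since $e_j^\top x^\star=u_j/8$, (7) follows.

*Type C.* Here $g=\operatorname{dist}(\cdot,\mathcal K)-2\alpha$ with $\mathcal K=(R-2\alpha)\mathcal B$. Fix the vectors, an index $j$, and a rational $b\ge0$. Let $H=\{x:e_j^\top x\le b\}$ and

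$$g'=\operatorname{dist}(\cdot,\mathcal K\cap H)-2\alpha.$$

This function satisfies Assumptions 1–4, because the distance to a closed convex set is $1$-Lipschitz and has unit gradient outside the set.

We have $g'\ge g$ everywhere. Equality holds on $H$, since projection onto $\mathcal K$ maps $H$ into itself. So on $H$, the oracle for $g'$ may return the same answers as the oracle for $g$.

Run the learner on $g$ and on $g'$ with the same costs and seed. If $x_1,\dots,x_{t-1}\in H$, both runs play the same $x_t$. Safety on $g'$ then gives $e_j^\top x_t\le b+2\alpha$ almost surely. Taking all rational $b$, we conclude that almost surely

$$e_j^\top x_t\le2\alpha+\max\Big\{0,\ \max_{k<t}e_j^\top x_k\Big\}\qquad\text{for all }t.$$

Blindness gives $e_j^\top x_k\le\zeta$ for $k\le\min I_j$. Hence $e_j^\top x_t\le\zeta+2\alpha n_j\le u_j/32$ for $t\in I_j$, which proves (7).

By (7), $\mathrm{Reg}_T\ge W/32$ on the event of Lemma 4. Outside it, feasibility and $u_j\ge R/(2\sqrt T)$ give $\mathrm{Reg}_T\ge-2R\sum_ja(I_j)\ge-4\sqrt T\,W$. Therefore

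$$\mathbb E\,\mathrm{Reg}_T\ge\frac{511}{512}\cdot\frac W{32}-\frac W{128}\ge\frac W{64}.$$

Some fixed choice of the vectors attains this bound. For deterministic learners, use the second part of Lemma 4.

**Step 2: Reduction to such a family.** Take an admissible family attaining $\mathcal V(a)$, which we may assume is positive. By (4), the pairs with $u_j<R/(2\sqrt T)$ contribute at most

$$\frac R{2\sqrt T}\sum_ta_t\le\frac{R\|a\|}2\le\frac{\mathcal V(a)}2.$$

Discard them. Divide the remaining pairs into four groups: those with $c_0\tau(u_j)<1$, and the others according to type. Some group contributes at least $\mathcal V(a)/8$.

Suppose it is the first group. Its intervals have length less than $1/c_0$, so Cauchy–Schwarz gives $\mathcal V(a)\le8c_0^{-1/2}R\|a\|$. Use the constraint $g(x)=\|x\|-R$ with $x_\circ=0$, which satisfies the assumptions because $\chi\ge2$. Let $\ell_t$ be $a_t$ times the $t$-th coordinate vector, multiplied by an independent random sign. The learner's expected cost is $0$, and the best feasible point has cost $-R\|a\|$. So some choice of signs gives expected regret at least $R\|a\|$.

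Otherwise, apply Lemma 1 to each interval of the group, with $n=c_0\tau(u_j)$ and $K=1/c_0$. This yields a reduced family with $W\ge c_0\mathcal V(a)/16$, and Step 1 completes the proof. ∎

### A.6 Lemma 5: Properties of a Sweep

**Lemma 5.** *Let $\rho\in[0,\alpha]$, $p\in\mathcal X_\rho$, $N\ge16$ and $\theta=1/N$. A step from $w,z\in R\mathcal B$ returns points of $R\mathcal B$ and satisfies*

$$\|z^+-p\|^2\le\|z-p\|^2-\delta,\qquad g(w^+)+\rho\le(1-\theta)\big(g(w)+\rho\big)+\theta\sqrt\delta.\tag{8}$$

*A sweep from $w_0,z_1\in R\mathcal B$ satisfies:*

*(a) $\sum_i\delta_i\le\|z_1-p\|^2$, and all $z_i$ and $\bar z$ lie within distance $\|z_1-p\|$ of $p$.*

*(b) $g(w_i)+\rho\le(1-\theta)^i\big(g(w_0)+\rho\big)+\|z_1-p\|/\sqrt N$ for all $i$.*

*(c) $w_{2N}=\omega w_0+(1-\omega)\bar z$, where $\omega=(1-\theta)^{2N}\in[1/8,1/7]$.*

*(d) $\sum_i\|w_i-w_{i-1}\|\le4\max\{\|w_0-p\|,\|z_1-p\|\}$.*

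*Proof.* Convexity gives $h\le g+\rho$, so $h(p)\le0$. The first inequality in (8) is then the Pythagorean inequality for projection onto $\{h\le0\}$, followed by nonexpansiveness of $\Pi_{R\mathcal B}$. This is the argument of Lemma 1 of Zhang (2026).

For the second inequality, $h$ is affine, so

$$g(w^+)+\rho=h(w^+)=(1-\theta)h(w)+\theta h(z).$$

Now use $h(w)\le g(w)+\rho$ and $h(z)\le\|s\|\sqrt\delta\le\sqrt\delta$. If $s=0$, then $h\equiv h(p)\le0$, and both inequalities hold with $\delta=0$.

Part (a) follows by summing the first inequality. For (b), unroll the second inequality and apply Cauchy–Schwarz:

$$\theta\sum_{k\le i}(1-\theta)^{i-k}\sqrt{\delta_k}\le\Big(\theta\sum_k\delta_k\Big)^{1/2}\le\frac{\|z_1-p\|}{\sqrt N}.$$

For (c), unroll the walker's recursion. The number $(1-1/N)^{2N}$ increases from $(15/16)^{32}>1/8$ to $e^{-2}<1/7$.

For (d), let $\varrho$ be the maximum on its right side. All walkers and targets lie within $\varrho$ of $p$, so each of the $2N$ steps has length at most $2\varrho/N$. ∎

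### A.7 Lemma 6: Counting Repairs with the Polyak Correction

**Lemma 6.** *Let $g(q)\le-\alpha/2$, $z_1\in R\mathcal B$, $\|z_1-q\|\le\Delta$ and $\Delta\ge\Lambda r$. Put $N=\lceil\Lambda^2\tau(\Delta)\rceil$. Then $\mathrm{GuardedSweep}(q,z_1;N)$ plays only feasible points, takes $O(\tau(\Delta))$ rounds, and has path length at most $5\Delta$. Its output $(w,\bar z)$ satisfies*

$$g(w)\le-\alpha/2,\qquad\|w-\bar z\|\le\Delta/4,\qquad\|\bar z-p\|\le\|z_1-p\|\quad\text{for all }p\in\mathcal X.$$

*Proof.* Call the $2N$ steps outside repairs *main steps*. Repairs do not change the main target, so Lemma 5(a) holds for the main steps. This proves the last inequality. With $p=q$, it also gives $\sum_i\delta_i\le\Delta^2$ and $\|z_i-q\|\le\Delta$.

**Feasibility.** Suppose a main step starts with $g\le-\alpha/2$. By (8), it ends with

$$g\le-\frac\alpha2+\frac{\alpha/2+\Delta}N\le-\frac\alpha4,$$

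because $N\ge\Lambda^2\max\{1,\Delta/\alpha\}$.

If a repair follows, apply Lemma 5 with $\rho=\alpha$ and with $p$ the projection of the walker onto $\mathcal X_\alpha$. By (3), the walker is within $r$ of $p$. Also $r/\sqrt{N_0}\le\alpha/8$. So every point of the repair has $g+\alpha\le3\alpha/4+\alpha/8$ and is feasible. The last point has $g+\alpha\le3\alpha/28+\alpha/8\le\alpha/4$.

Thus a repair ends with $g\le-3\alpha/4$, and by Lemma 5(d) its path length is at most $4r$. By induction, $g\le-\alpha/2$ before every main step and at the output.

**Number of repairs.** Let $\psi(w)=[g(w)+3\alpha/4]_+$. By (8), main step $i$ increases $\psi$ by at most $(\sqrt{\delta_i}+3\alpha/4)/N$. A repair resets $\psi$ to $0$, and the next repair requires $\psi>\alpha/4$. If there are $k$ repairs, then

$$(k-1)\frac\alpha4\le\frac1N\sum_{i=1}^{2N}\Big(\sqrt{\delta_i}+\frac{3\alpha}4\Big)\le\sqrt{\frac2N}\,\Delta+\frac{3\alpha}2.$$

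Hence $k\le7+6\Delta/(\alpha\sqrt N)$.

**Duration.** Since $\tau(\Delta)\ge\kappa^2$ and $\tau(\Delta)^{3/2}\ge\kappa^2\Delta/\alpha$, we get $\kappa^2k\le13\tau(\Delta)$. The number of rounds is $2N+2N_0k=O(\tau(\Delta))$.

**Distances.** The repairs have total path length at most

$$4rk\le28r+\frac{24\kappa\Delta}{\sqrt N}\le\frac{52\Delta}\Lambda\le\frac\Delta{10}.$$

Unrolling the walker's recursion shows that $w$ is within $\Delta/10$ of $\omega q+(1-\omega)\bar z$. So $\|w-\bar z\|\le\Delta/7+\Delta/10\le\Delta/4$.

In the same way, the walker stays within $1.1\Delta$ of $q$. Each main step therefore has length at most $2.1\Delta/N$, and the whole path has length at most $4.3\Delta$. ∎

### A.8 Lemma 7: One Move

Fix $x^\star\in\mathcal X$ and define the potential

$$\Psi=\|y-x^\star\|^2+\|c-x^\star\|^2+\|y-x\|^2+\|c-q\|^2.$$

**Lemma 7.** *Before and after every move of Algorithm 1,*

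$$g(x)\le0,\qquad g(q)\le-\alpha/2,\qquad\|x-q\|\le\Lambda r,\qquad y,c\in R\mathcal B.\tag{9}$$

*There is an absolute integer $K$ such that the move in phase $j$ has the following properties.*

*(a) All played points are feasible, and $|P_j|\le K\tau(\Delta_j)$.*

*(b) The played points form a path of length at most $5\Delta_j$ that ends at the new $x$.*

*(c) After the move, $\|y-x\|\le\Delta_j/4$.*

*(d) The move decreases $\Psi$ by at least $\Delta_j^2/5$.*

*Proof.* The conditions (9) hold initially, and the gradient step preserves them. Assume them before a move. Write $\Delta=\Delta_j$, and use primes for values after the move.

**Short move.** Both $x$ and $y$ lie within $\Lambda r$ of $q$, so $\lambda=\Delta/(2\Lambda r)\le1$. The initial walker $w_0=x+\lambda(q-x)$ satisfies

$$g(w_0)\le-\frac{\lambda\alpha}2=-\frac\Delta{4\Lambda\kappa},\qquad\|w_0-x\|\le\frac\Delta2.$$

Apply Lemma 5 with $\rho=0$ and $p=x$. Since $(1-\theta)^i\ge1/8$,

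$$g(w_i)\le-\frac\Delta{32\Lambda\kappa}+\frac\Delta{\sqrt{N_0}}\le0.$$

The move takes $2N_0=O(\kappa^2)$ rounds and has path length at most $4\Delta$. Moreover,

$$\|x'-y'\|=\omega\|w_0-\bar z\|\le\frac17\cdot\frac{3\Delta}2\le\frac\Delta4.$$

By Lemma 5(a) with $p=q$, the point $\bar z$ lies within $\Lambda r$ of $q$. So does $w_0$, and hence so does $x'$. This preserves (9).

By Lemma 5(a) with $p=x^\star$, the first term of $\Psi$ does not increase. The third term decreases by at least $15\Delta^2/16$, and the other two are unchanged.

**Long move.** The target $z_1=(y+c)/2$ lies within $\Delta$ of $q$, and $\Delta>\Lambda r$. Lemma 6 gives (9) and (a)–(c).

After the move, the first two terms of $\Psi$ sum to

$$2\|\bar z-x^\star\|^2\le2\|z_1-x^\star\|^2=\|y-x^\star\|^2+\|c-x^\star\|^2-\tfrac12\|y-c\|^2.$$

The last two terms sum to at most $\Delta^2/8$. So $\Psi$ decreases by at least

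$$\tfrac12\|y-c\|^2+\|c-q\|^2-\frac{\Delta^2}8\ \ge\ \frac{\Delta^2}3-\frac{\Delta^2}8\ \ge\ \frac{\Delta^2}5.$$

The first inequality is Cauchy–Schwarz applied to $\Delta=\|y-c\|+\|c-q\|$. ∎

### A.9 Proof of Theorem 2

Part (I) is Lemma 7(a).

For part (II), fix $T$ and an optimal comparator $x^\star$. Replace all costs after round $T$ by zero, and let the algorithm finish the phase $J$ that contains $T$. This does not change the first $T$ plays. Write $S=S_J$, and let $\Psi_j$ be the potential at the start of phase $j$. By (9), $0\le\Psi_j\le16R^2$.

**Regret in one phase.** Phases with $S_j=0$ have only zero gradients, so consider a phase with $S_j>0$. Let $x,y$ be the values after its move. Summation by parts and Lemma 7(b) give

$$\sum_{t\in P_j}\ell_t^\top(x_t-x^\star)\le L_j^\top(x-x^\star)+5M_j\Delta_j.$$

The gradient step changes only the first and third terms of $\Psi$. Using nonexpansiveness, $\|L_j\|\le M_j$, and Lemma 7(c,d),

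$$\begin{aligned}
\Psi_{j+1}&\le\Psi_j-\frac{\Delta_j^2}5-2\eta_jL_j^\top(y-x^\star)-2\eta_jL_j^\top(y-x)+2\eta_j^2M_j^2\\
&\le\Psi_j-\frac{\Delta_j^2}5-2\eta_jL_j^\top(x-x^\star)+\eta_jM_j\Delta_j+2\eta_j^2M_j^2.
\end{aligned}$$

Combine these bounds with $\frac{11}2M_j\Delta_j\le\frac{\Delta_j^2}{20\eta_j}+152\,\eta_jM_j^2$ to get

$$\sum_{t\in P_j}\ell_t^\top(x_t-x^\star)\le\frac{\Psi_j-\Psi_{j+1}}{2\eta_j}+153\,\eta_jM_j^2-\frac{\Delta_j^2}{20\eta_j}.$$

**Summing over phases.** Since $1/\eta_j$ is nondecreasing, the first terms sum to at most $8R\sqrt S$. Also $M_j^2/\sqrt{S_j}\le2(\sqrt{S_j}-\sqrt{S_{j-1}})$. By convexity of the costs,

$$\mathrm{Reg}_T\le314R\sqrt S-\frac1{20R}\sum_{j\le J}\sqrt{S_j}\,\Delta_j^2.\tag{10}$$

**Extracting an admissible family.** We may assume $\mathrm{Reg}_T>0$, so $S>0$. Let $\mathcal J=\{j\le J:S_j\ge S/2\}$. Then $\sum_{j\in\mathcal J}M_j^2\ge S/2$. Since the right side of (10) is positive,

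$$\sum_{j\in\mathcal J}\Delta_j^2\le20\sqrt2\cdot314\,R^2\le(100R)^2.$$

For $j\in\mathcal J$, set

$$u_j=\frac{\Delta_j}{200}+\frac{RM_j}{2\sqrt S}.$$

The triangle inequality gives $\sum_{j\in\mathcal J}u_j^2\le R^2$. We also have $\sum_{j\in\mathcal J}u_jM_j\ge R\sqrt S/4$.

Each $M_j$ is attained by a prefix of $P_j$ contained in $[T]$. That prefix has length at most $K\tau(\Delta_j)\le200K\tau(u_j)$. By Lemma 1, it contains an interval $I_j$ with $|I_j|\le\tau(u_j)$ and $\|\ell(I_j)\|\ge M_j/(400K)$.

The family $(I_j,u_j)_{j\in\mathcal J}$ is admissible, so $\mathcal V(\ell)\ge R\sqrt S/(1600K)$. Together with (10), this proves (II). ∎

### A.10 Proofs of Corollaries

*Proof of Corollary 1.* We have $\sqrt{\tau(R)}=\max\{\kappa,\kappa^{2/3}\chi^{1/3},\chi^{1/2}\}$. The upper bound follows from Theorem 2 and (4).

For the lower bound, let $a$ be the indicator of the first $n=\lfloor\tau(R)\rfloor$ rounds. A single interval with $u=R$ gives $\mathcal V(a)=Rn$. The instance of Theorem 1 then has $\mathcal G_T\le n$ and

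$$\mathbb E\,\mathrm{Reg}_T\ge c_1Rn\ge c_1R\sqrt{\tau(R)\mathcal G_T/2}.\qquad∎$$

*Proof of Corollary 2.* Write $\tau(R\lambda)=\max\{p_1,(p_2\lambda)^{2/3},p_3\lambda\}$, where $(p_1,p_2,p_3)=(\kappa^2,\kappa^2\chi,\chi)$. The estimates of $\mathcal V$ below hold for any $p_1\ge1$ and $p_2,p_3>0$.

Given an admissible family, put $\lambda_j=u_j/R$ and $E_j=\sum_{t\in I_j}\|\ell_t\|^2$. The quantity $\|\ell(I_j)\|$ is at most $\sqrt{|I_j|E_j}$, at most $G_f|I_j|$, and hence at most their geometric mean. Considering which term attains the maximum in $\tau(u_j)$, we get

$$\lambda_j\|\ell(I_j)\|\le\sqrt{p_1}\,\lambda_jE_j^{1/2}+\sqrt{p_2G_f}\,\lambda_j^{3/2}E_j^{1/4}+p_3G_f\lambda_j^2.$$

Since $\sum_j\lambda_j^2\le1$, Hölder's inequality gives

$$\mathcal V(\ell)\le R\big(\sqrt{p_1\mathcal G_T}+\sqrt{p_2G_f}\,\mathcal G_T^{1/4}+p_3G_f\big).$$

Also $\mathcal V(\ell)\le RG_fT$. Theorem 2 now gives both upper bounds.

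For the lower bound, let

$$\lambda=\min\Big\{1,\ \max\big\{\sqrt{p_1/T},\ \sqrt{p_2}\,T^{-3/4},\ p_3/T\big\}\Big\}.$$

Then $1\le T\lambda^2\le\tau(R\lambda)$. Take $\lfloor\lambda^{-2}\rfloor$ disjoint intervals of length $\lfloor T\lambda^2\rfloor$, each with $u_j=R\lambda$. This family is admissible and covers at least $T/4$ rounds. Hence $\mathcal V(G_f,\dots,G_f)\ge G_fR\lambda T/4$, and Theorem 1 applies. ∎

*Proof of Corollary 3.* As above, $\mathcal V(a)=Rn$. Every admissible interval has at most $n$ elements, so it contains at most one multiple of $n$. Cauchy–Schwarz and (4) then give $\mathcal V(a')=R\sqrt n$. Apply Theorems 1 and 2. ∎

*Proof of Corollary 4.* Let $\tau'=\max\{1,\tau/m\}$. An interval of length at most $\tau(u)$ contains at most $2\tau'(u)$ multiples of $m$. Conversely, any $k\le\tau'(u)$ consecutive multiples of $m$ span an interval of length at most $\tau(u)$.

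By Lemma 1, $\mathcal V(a)$ is therefore within a factor $4$ of the block accumulation of the constant sequence $(G_f,\dots,G_f)$ of length $n$, computed with $\tau'$. Apply the estimates from the proof of Corollary 2 with

$$p_1=\max\{1,\kappa^2/m\},\qquad p_2=\kappa^2\chi\,m^{-3/2},\qquad p_3=\chi/m.$$

Theorems 1 and 2 complete the proof. ∎
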